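\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{A Short Analysis of Randomized Approximations for Matrix-based R\'enyi's Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Gong, Yu and Li showed that the matrix-based R\'enyi's entropy of a kernel matrix can be estimated to relative error $\epsilon$ from $O(1/\epsilon)$ random vectors, by applying Hutch++ to a power of the matrix or to a Taylor or Chebyshev polynomial. Their analysis treats five cases separately and imports both the Hutch++ theorem and results of approximation theory. We give one short, self-contained proof of all five guarantees. The random error is bounded by computing a Gram determinant in two ways, and all polynomial errors are read off from one integral. The proof also removes a logarithm of the condition number from the Chebyshev degree, and it shows that the number of vectors need not grow when the entropy is small. Two further short arguments give lower bounds on the number of queries and on the degree.
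\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{\'enyi's} entropies \cite{renyi} form a family indexed by an order $\alpha>0$, with Shannon's entropy as the limit at $\alpha=1$. The matrix-based version of Sanchez Giraldo, Rao and Principe \cite{giraldo} applies the same formula to the eigenvalues of a normalized $n\times n$ kernel matrix $A$. It can therefore be evaluated from data with no density estimate, at the price of computing $\tr(A^\alpha)$.

Randomization lowers this price. Gong et al.\ \cite{gong} combined polynomial approximation with Hutchinson's trace estimator, using $O(1/\epsilon^2)$ random vectors. Dong, Gong, Yu and Li \cite{dong} reduced the number to $O(1/\epsilon)$ by means of Hutch++ \cite{meyer}. Their main result is a relative error guarantee for the entropy. It is stated in five parts \cite[Thms.~III.2, III.4, III.6, III.8, III.10]{dong}: one for integer orders, and two each for Taylor and Chebyshev polynomials, according to whether $A$ has full rank.

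The purpose of this paper is to simplify the proof of that result, including the part which \cite{dong} takes from \cite{meyer}. The contributions are the following.
\begin{itemize}
\item We prove the high-probability bound for Gaussian Hutch++ from the Cauchy--Binet formula and the inequalities of Jensen and Markov. No subspace embedding or estimate for the singular values of a random matrix is needed.
\item We replace the four polynomial error analyses by a single estimate. All five guarantees then follow in a few lines (Theorem~\ref{th:main}).
\item Independently of the main theorem, we prove lower bounds of the orders given in \cite{dong} or better, with their ranges of validity made explicit.
\end{itemize}
The printed statements of \cite{dong} require two conventions, both of which its proofs use. Section~\ref{sec:original} explains them and shows that neither can be dropped. Section~\ref{sec:earlier} gives the origins of our tools.

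\section{Preliminaries}
\begin{definition}\cite{giraldo}
Let $K$ be the Gram matrix of $n$ samples under an infinitely divisible positive kernel, and put $A_{ij}=K_{ij}/(n\sqrt{K_{ii}K_{jj}})$. For $\alpha>0$, $\alpha\ne1$, the matrix-based R\'enyi's entropy is
\[
S_\alpha(A)=\frac{1}{1-\alpha}\log\tr(A^\alpha).
\]
\end{definition}
The upper bounds use only that $A$ is positive semi-definite with unit trace. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. As in \cite{dong}, we exclude the case $\lambda_1=1$. Let $[u,v]$, with $0\le u<v$, be any interval containing the spectrum, and write $\kappa=v/u$ if $u>0$. For an accuracy $\epsilon\in(0,1)$ we abbreviate
\[
\Phi=\tr(A^\alpha),\qquad \eta=\min\{\tfrac12,\ \epsilon|\alpha-1|\},\qquad h=\min\{1,\ S_\alpha(A)\}.
\]
The failure probability is $\delta\in(0,\frac12]$, and logarithms are natural. The Chebyshev polynomials are $T_j$, and $\hat T_j$ is $T_j$ transplanted affinely from $[-1,1]$ to $[u,v]$. Constants may change from line to line. In the upper bounds, $C$ is absolute, while $C_\alpha$ depends only on $\alpha$ and is bounded on compact subsets of $(0,\infty)$. In particular, it hides no singularity at $\alpha=1$.

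\section{Approximation Algorithms}
The three methods of \cite{dong} are instances of Algorithm~\ref{alg} and differ only in the polynomial $p$. Each uses at most $s\deg p$ products of $A$ with a vector.

\begin{algorithm}[ht]
\caption{Entropy estimation by Hutch++ \cite{meyer,dong}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Matrix $A$, order $\alpha$, polynomial $p$, and $s=4k$. Write $B=p(A)$.
\STATE Draw $S\in\R^{n\times k}$ and $G\in\R^{n\times 2k}$ with independent $N(0,1)$ entries.
\STATE Let $P$ be the orthogonal projector onto the range of $BS$.
\STATE Set $Z=\tr(PB)+\frac1{2k}\tr\big(G^\top(I-P)B(I-P)G\big)$.
\STATE \textbf{Return:} $\tilde S_\alpha(A)=\frac1{1-\alpha}\log Z$.
\end{algorithmic}
\end{algorithm}

We begin with the random error. One eigenvalue is absent from the bound, which will matter when the entropy is small.

\begin{proposition}\label{pr:trace}
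Let $B$ be any symmetric matrix, with eigenvalues $\mu_1,\dots,\mu_n$ in any order. Put $L=\log(4/\delta)$. If $k\ge4L$, then with probability at least $1-\delta$,
\[
|Z-\tr B|\le \frac{C\sqrt L}{k}\sum_{i\ge2}|\mu_i|.
\]
\end{proposition}

\subsection{Integer Order, Taylor and Chebyshev Approaches}
For integer $\alpha$ one takes $p(x)=x^\alpha$. Otherwise $p$ is the polynomial of degree at most $m$ that agrees with $x^\alpha$ at the zeros of $\omega$, counted with multiplicity, where
\begin{align*}
\text{Taylor:}&\quad \omega(x)=(x-v)^{m+1}, & \theta&=1,\\
\text{Chebyshev:}&\quad \omega(x)=\hat T_{m+1}(x), & \theta&=2.
\end{align*}
The first choice gives $v^\alpha\sum_{j\le m}\binom{\alpha}{j}(x/v-1)^j$. The second gives the polynomial whose coefficients are the discrete cosine sums of \cite[Sec.~III-C]{dong}. The exponent $\theta$ lets us treat them together.

\begin{proposition}\label{pr:poly}
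For non-integer $\alpha$ and $m\ge4\alpha+2$, both polynomials satisfy
\[
\Delta:=\max_{u\le x\le v}|p(x)-x^\alpha|\le C_\alpha\Big(\frac{v}{m^\theta}\Big)^{\alpha}\exp\Big(-\frac m4\Big(\frac uv\Big)^{1/\theta}\Big).
\]
\end{proposition}

\begin{theorem}[Main theorem]\label{th:main}
Run Algorithm~\ref{alg} with
\[
s\ge C\Big(\frac1\eta\sqrt{\log\tfrac1\delta}+\log\tfrac1\delta\Big)
\]
and with one of the following:
\begin{itemize}
\item[(a)] $p(x)=x^\alpha$, where $\alpha\ge2$ is an integer;
\item[(b)] the Taylor or Chebyshev polynomial, where $u>0$ and $m\ge C_\alpha\,\kappa^{1/\theta}\log(1/\eta)$;
\item[(c)] the Taylor or Chebyshev polynomial, where $u\ge0$ and $m\ge C_\alpha\,(vn)^{\frac{1}{\theta\min(1,\alpha)}}(\eta h)^{-\frac1{\theta\alpha}}$.
\end{itemize}
Then, with probability at least $1-\delta$, we have $Z>0$ and
\[
|\tilde S_\alpha(A)-S_\alpha(A)|\le\epsilon\, S_\alpha(A).
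\]
\end{theorem}

\begin{remark}
Part (a) is Theorem III.2 of \cite{dong}. With $\theta=1$ and $\theta=2$, part (b) gives its Theorems III.4 and III.8, and part (c) gives its Theorems III.6 and III.10. The Chebyshev degree in (b) is $O(\sqrt\kappa\log(1/\eta))$, in place of $O(\sqrt\kappa\log(\kappa/\eta))$. The Chebyshev algorithm in \cite{dong} first enlarges $v$, and its analysis refers to the enlarged interval. Since our interval is arbitrary, the theorem holds with or without that step.
\end{remark}

\subsection{Connection with the Original Statements}\label{sec:original}
\emph{The factor $h$.} We have $S_\alpha(A)\ge\log(1/v)$ by \eqref{eq:min} below, so $h$ is of constant order when $v$ is bounded away from $1$. All five proofs in \cite{dong} absorb this dependence into their constants. It enters through the first proposition of that paper's appendix, which for $u=0$ reads $\log(1/v)=\Omega(1)$. Under the same convention, (c) is exactly the bound stated there.

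Theorem~\ref{th:main} removes the dependence from $s$ and from (b). It cannot be removed from (c). Take $\alpha=\frac12$, $n=2$, $u=0$ and eigenvalues $v,1-v$. For $s\ge8$ we have $Z=\tr p(A)$ almost surely. If $m$ is fixed and $v\to1$, the entropy tends to $0$. However, $\Phi-Z$ tends to $E(0)+E(1)$, where $E$ is the remainder \eqref{eq:rem} on $[0,1]$, and that formula shows $|E(0)|>|E(1)|$.

\emph{The sketch.} Algorithm 1 of \cite{dong} prints $AS$ where Hutch++ applied to $B$ has $BS$. The proofs in \cite{dong} invoke the theorems of \cite{meyer} for $B$, so they concern $BS$, as does ours.

With $AS$ the guarantee would be false. Take $\alpha=3$, $n=k^6$, $w=n^{-1/2}(1,\dots,1)^\top$ and $A\propto I+(k^2-1)ww^\top$, so that $B\propto I+(n-1)ww^\top$. The projector onto the range of $AS$ satisfies $\|Pw\|\le k^2\|S^\top w\|/\sigma_{\min}(S)$, which tends to $0$ in probability as $k\to\infty$. The rank-one term carries about half of the trace and is thus left to the $2k$ columns of $G$. By the central limit theorem, $\sqrt k\,(Z/\Phi-1)\to N(0,\frac14)$. The relative error in the entropy is then of order $1/(\sqrt k\log k)$, which is not $O(1/k)$.

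\subsection{Connection with Earlier Proofs}\label{sec:earlier}
Table~\ref{tab} lists what is replaced. There is also a short variance analysis of Hutch++ in \cite[Thm.~10]{meyer}; see \cite[Thm.~8.3]{survey} for a recent account. It imports the range finder theorem of Halko, Martinsson and Tropp \cite{hmt}, which rests on the pseudoinverse of a Gaussian matrix, and a variance bound does not give the dependence on $\delta$ required here. Our argument gives that dependence directly. Its numerical constant is large, and it covers only Gaussian vectors, which are the ones used in \cite{dong}.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the main theorem.}
\label{tab}
\begin{tabular}{p{0.15\textwidth}p{0.47\textwidth}p{0.28\textwidth}}
\toprule
Step & Proof in \cite{dong} & This paper\\
\midrule
Random error & Theorems 1 and 5 of \cite{meyer}, resting on projection-cost-preserving sketches \cite{musco} and concentration of quadratic forms & One Gram determinant and a scalar Chernoff bound\\
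Polynomial error & Four arguments, using binomial tails, a trace inequality, Bernstein ellipses, explicit Chebyshev coefficients and gamma function inequalities & The integral \eqref{eq:rem}\\
Trace to entropy & Extremal two-point spectra and a case analysis & The inequality \eqref{eq:tail}\\
\bottomrule
\end{tabular}
\end{table}

The tools have clear precedents. Bounding a product of residuals through a determinant is familiar from greedy reduced bases \cite{devore}, and elementary symmetric polynomials of the spectrum are central to volume sampling \cite{deshpande}. The closest arguments we know are those of Epperly \cite{epperly} and of Divan and Gilles \cite{divan} for randomly pivoted factorizations. Here the method is applied to a Gaussian sketch, with a negative moment supplying the exponential tail. The Chernoff step is standard \cite{cortinovis}. Formula \eqref{eq:rem} is Hermite's remainder formula \cite[Ch.~11]{trefethen} with the contour collapsed onto the negative axis. Integrals of this kind have long been used for the interpolation of $|x|^\alpha$; see Revers \cite{revers} and his account of the work of Bernstein and Ganzburg. None of these results is assumed in the proof.

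\section{Lower Bounds}
We now turn to the optimality of these rates. In this section $\alpha$ is fixed, and the positive constants $c,C$ may depend on it. The first proof follows the hidden random matrix method \cite{simchowitz,woodruff}, in place of the reduction from communication complexity behind \cite[Thm.~IV.1]{dong}.

\begin{theorem}\label{th:query}
Let $n\ge C$ and $\epsilon\le c$. Suppose an algorithm makes $s$ adaptive queries $x\mapsto Ax$, $x\in\R^n$, and estimates $S_\alpha(A)$ to relative error $\epsilon$ with probability at least $\frac23$, for every positive semi-definite $A$ with diagonal entries $1/n$. Then
\[
s\ge c\min\Big\{n,\ \frac{1}{\epsilon\log(1/\epsilon)}\Big\}.
\]
\end{theorem}

\begin{remark}
The right side is $\Omega(\min\{n,1/(\epsilon\log n)\})$. This implies the bound of \cite[Thm.~IV.1]{dong}, with no limit on precision, whenever that bound is $O(n)$. Such a restriction is necessary, since $n$ queries reveal $A$. As in \cite{dong}, the hard instances are not required to be infinitely divisible.
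\end{remark}

For the degree, \cite{dong} cites asymptotic formulas for best approximation, including Bernstein's \cite{bernstein}. Only their order is needed, and it follows from the homogeneity of $x^\alpha$. Wang \cite[Sec.~5.2]{wang} obtains related bounds by finite differences.

\begin{theorem}\label{th:degree}
Let $\alpha$ be non-integer, $n\ge2$, $m\ge1$ and $\epsilon\log n\le1$. Suppose a polynomial $p$ of degree at most $m$ satisfies
\[
\Big|\frac1{1-\alpha}\log\tr p(A)-S_\alpha(A)\Big|\le\epsilon\,|S_\alpha(A)|
\]
for all symmetric $A$ of order at most $n$ with spectrum in $[u,v]$ and trace in $[1,2]$.
\begin{itemize}
\item[(a)] If $0<u<v\le1$, $n\ge1/u$ and $\kappa\ge\kappa_0>1$, then $m\ge c\sqrt\kappa\log\frac{c}{\epsilon\log n}$, where $c$ may also depend on $\kappa_0$.
\item[(b)] If $u=0$ and $n\ge2\lceil1/v\rceil$, then $m\ge c\,(\epsilon\log n)^{-1/(2\alpha)}$.
\end{itemize}
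\end{theorem}

\begin{remark}
These correspond to \cite[Thms.~IV.3, IV.4]{dong}, whose proofs also let the order of $A$ vary. Part (a) saves a factor $\kappa$ inside the logarithm. The dependence on $\kappa_0$ is necessary, because the Taylor polynomial has relative error $O((\kappa-1)^{m+1})$ as $\kappa\to1$.
\end{remark}

\section{Conclusion}
The guarantees of \cite{dong} follow from a determinant bound for the sketch, an integral for the polynomial remainder, and an inequality between the entropy and the eigenvalues after the first. The resulting proof is self-contained and covers all orders, both polynomials and singular matrices at once.

\appendix[Proof of Main Results]
The first four subsections contain the entire proof of Theorem~\ref{th:main}. The last two prove the lower bounds.

\subsection{Properties of $\tr(A^\alpha)$}
Since $\Phi=\sum_i\lambda_i\cdot\lambda_i^{\alpha-1}$, we have $\Phi\le\lambda_1^{\alpha-1}$ for $\alpha>1$ and $\Phi\ge\lambda_1^{\alpha-1}$ for $\alpha<1$. In both cases
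\begin{equation}\label{eq:min}
S_\alpha(A)\ge\log(1/\lambda_1).
\end{equation}
Hence $1-\lambda_1^\alpha/\Phi\le\log(\Phi/\lambda_1^\alpha)=(1-\alpha)S_\alpha(A)+\alpha\log(1/\lambda_1)\le S_\alpha(A)$, which gives
\begin{equation}\label{eq:tail}
\sum_{i\ge2}\lambda_i^\alpha\le h\Phi.
\end{equation}
Also $\Phi\ge v^{\alpha-1}$ for $\alpha<1$, and $\Phi\ge n^{1-\alpha}$ for $\alpha>1$ by convexity. Thus
\begin{equation}\label{eq:size}
nv^\alpha\le(vn)^{\max(1,\alpha)}\,\Phi.
\end{equation}

\subsection{Proof of Proposition~\ref{pr:trace}}
Write $\tau=\sum_{i\ge2}|\mu_i|$, and let $\zeta$ denote a standard normal variable.

\begin{lemma}\label{le:sketch}
With probability at least $1-2e^{-k}$, we have $\|(I-P)B\|_F\le C\tau/\sqrt k$.
\end{lemma}

\begin{proof}
If $B$ has rank at most $k$, then $(I-P)B=0$ almost surely, so assume the rank is larger. Let $g_0,\dots,g_{k-1}$ be the columns of $S$, and let $g_k$ be one more independent Gaussian vector. Let $P_j$ project onto the span of $Bg_0,\dots,Bg_{j-1}$, so that $P_0=0$ and $P_k=P$. Put
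\[
R_j=\|(I-P_j)B\|_F^2,\qquad \xi_j=\|(I-P_j)Bg_j\|^2/R_j .
\]
Then $R_0\ge\dots\ge R_k>0$. By Gram--Schmidt, the Gram determinant $D$ of $Bg_0,\dots,Bg_k$ satisfies
\begin{equation}\label{eq:gram}
D=\prod_{j=0}^kR_j\xi_j\ \ge\ R_0R_k^{\,k}\prod_{j=0}^k\xi_j .
\end{equation}

\emph{The determinant is small.} Apply Cauchy--Binet in an eigenbasis of $B$. The squared determinant of a standard Gaussian matrix of order $k+1$ has mean $(k+1)!$, so
\[
\E D=(k+1)!\sum_{|J|=k+1}\ \prod_{i\in J}\mu_i^2\ \le\ (k+1)!\,R_0\Big(\frac{\tau^k}{k!}\Big)^2\ \le\ R_0\Big(\frac{2e\tau^2}{k}\Big)^k .
\]
For the first inequality, split off the least element of $J$, which contributes at most $\sum_i\mu_i^2=R_0$. What remains is a $k$-subset of $\{2,\dots,n\}$, and the products $\prod|\mu_i|$ over these subsets sum to at most $\tau^k/k!$. The second inequality uses $k+1\le2^k$ and $k!\ge(k/e)^k$.

\emph{The product of the $\xi_j$ is not small.} Given $g_0,\dots,g_{j-1}$, the variable $\xi_j$ is a convex combination of copies of $\zeta^2$. By Jensen's inequality, and because $|\zeta|$ has density at most $1$,
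\[
\E\big[\xi_j^{-1/4}\,\big|\,g_0,\dots,g_{j-1}\big]\le\E|\zeta|^{-1/2}\le\int_0^1x^{-1/2}\dif x=2 .
\]
Therefore $\E\prod_j\xi_j^{-1/4}\le2^{k+1}\le4^k$.

By Markov's inequality, outside an event of probability $2e^{-k}$ we have both $D\le R_0(2e^2\tau^2/k)^k$ and $\prod_j\xi_j\ge(4e)^{-4k}$. Then \eqref{eq:gram} gives $R_k\le2e^2(4e)^4\tau^2/k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:trace}]
Condition on $S$, and let $M=(I-P)B(I-P)$ have eigenvalues $\nu_i$. Since $\tr(PB)=\tr B-\tr M$,
\[
X:=2k(Z-\tr B)=\sum_{j=1}^{2k}\sum_{i=1}^n\nu_i(\zeta_{ij}^2-1)
\]
with independent standard normal $\zeta_{ij}$. We may assume $M\ne0$. For $|x|\le\frac14$ we have $\log\E e^{x(\zeta^2-1)}=-x-\frac12\log(1-2x)\le2x^2$. Hence $\E\exp(tX/\|M\|_F)\le e^{4kt^2}$ for $|t|\le\frac14$. Markov's inequality with $t=\pm\sqrt{L/(4k)}$ gives $|X|\le4\sqrt{kL}\,\|M\|_F$, except with probability $2e^{-L}$. Now use $\|M\|_F\le\|(I-P)B\|_F$ and Lemma~\ref{le:sketch}. The total failure probability is at most $2e^{-L}+2e^{-k}\le\delta$.
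\end{proof}

\subsection{Proof of Proposition~\ref{pr:poly}}
\begin{proof}
Put $r=\lceil\alpha\rceil$ and $a=|\sin\pi\alpha|/\pi$. Euler's beta integral gives $x^\alpha=a\int_0^\infty t^{\alpha-r}x^r(x+t)^{-1}\dif t$ for $x\ge0$. Define
\begin{equation}\label{eq:rem}
E(x)=(-1)^ra\int_0^\infty\frac{t^\alpha}{x+t}\,\frac{\omega(x)}{\omega(-t)}\dif t .
\end{equation}
The zeros of $\omega$ are positive, so this converges for all $x\ge0$ whenever $m+1>\alpha$. Subtracting,
\[
x^\alpha-E(x)=a\int_0^\infty t^{\alpha-r}\,\frac{x^r-(-t)^r\omega(x)/\omega(-t)}{x+t}\dif t .
\]
The numerator vanishes at $x=-t$. So the fraction, and hence the integral, is a polynomial in $x$ of degree at most $m$. Moreover, $E$ is $\omega$ times a smooth function on $(0,\infty)$, so this polynomial agrees with $x^\alpha$ at the zeros of $\omega$, with multiplicity. It is therefore $p$, and $E(x)=x^\alpha-p(x)$.

Let $x\in[u,v]$ and $y=(u+t)/(v-u)$. In the Taylor case, $|\omega(x)/\omega(-t)|\le(1+y)^{-m-1}$. In the Chebyshev case the ratio is at most $1/T_{m+1}(1+2y)\le2(1+\sqrt y)^{-m-1}$, because $T_j(z)\ge\frac12(z+\sqrt{z^2-1})^j$ for $z\ge1$. Since $y\ge u/v$ and $y\ge t/v$, both cases give
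\[
\Delta\le\big(1+(u/v)^{1/\theta}\big)^{-m/2}\int_0^\infty t^{\alpha-1}\big(1+(t/v)^{1/\theta}\big)^{-m/2}\dif t .
\]
The first factor is at most $\exp(-\frac m4(u/v)^{1/\theta})$, as $\log(1+z)\ge z/2$ on $[0,1]$. The substitution $t=v(z/m)^\theta$ turns the second into
\[
\theta\Big(\frac v{m^\theta}\Big)^\alpha\int_0^\infty z^{\theta\alpha-1}(1+z/m)^{-m/2}\dif z .
\]
This last integral decreases with $m$. At $m=4\alpha+2$ it is finite and continuous in $\alpha>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
We first check that in every case
\begin{equation}\label{eq:bias}
n\Delta\le\tfrac18\eta h\Phi .
\end{equation}
In (a), $\Delta=0$. In (b) and (c), a large enough constant in the theorem ensures $m\ge4\alpha+2$, so Proposition~\ref{pr:poly} applies. In (b) we have $v/m^\theta\le u$, and the exponential factor yields $\Delta\le\eta u^\alpha/16$. This suffices because $nu^\alpha\le2\sum_{i\ge2}\lambda_i^\alpha\le2h\Phi$ by \eqref{eq:tail}. In (c), drop the exponential factor and apply \eqref{eq:size}.

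Now apply Proposition~\ref{pr:trace} with $\mu_i=p(\lambda_i)$. By the choice of $s$, with probability at least $1-\delta$,
\[
|Z-\Phi|\le\frac\eta4\sum_{i\ge2}|p(\lambda_i)|+n\Delta\le\frac\eta4\sum_{i\ge2}\lambda_i^\alpha+2n\Delta\le\frac12\eta h\Phi ,
\]
where the last step uses \eqref{eq:tail} and \eqref{eq:bias}. Hence $Z>0$ and $|\log(Z/\Phi)|\le\eta h\le\epsilon|\alpha-1|S_\alpha(A)$. Divide by $|\alpha-1|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:query}}
We use two classical facts. If $\psi$ is convex on an interval, then $\tr\psi(M)$ is convex on the symmetric matrices with spectrum in that interval \cite{carlen}. If $W$ is symmetric of order $d$, with zero diagonal and independent $N(0,\frac12)$ entries above it, then $\|W\|/\sqrt d\to\sqrt2$ in probability \cite{baiyin}.

\begin{proof}
Let $\beta>0$ be a small constant and $d=\lfloor\min\{n,\beta/(\epsilon\log(1/\epsilon))\}\rfloor$. Once $\beta$ is fixed, the hypotheses allow us to take $d$ as large as needed. Suppose $s\le d/8$.

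Write $n=\ell d+r$ with $0\le r<d$. Take $W$ as above; it is a standard Gaussian vector, for the Frobenius norm, in a space of dimension $\binom d2$. With $J_\ell$ the all-ones matrix, set
\[
M=I+\frac{W}{4\sqrt d},\qquad A=\frac1n\diag(M\otimes J_\ell,\ I_r).
\]
The convex set $\mathcal K=\{\|W\|\le2\sqrt d\}$ has probability $1-o(1)$. On it, $M$ has spectrum in $[\frac12,\frac32]$, and $A$ is a valid input with $S_\alpha(A)\le\log(2d)\le\log(1/\epsilon)$. Further, $\tr(A^\alpha)=(\ell/n)^\alpha F(W)$, where $F(W)=\tr(M^\alpha)+r\ell^{-\alpha}\le Cd$. A correct output thus determines $F(W)$ to within $Cd\epsilon\log(1/\epsilon)\le C\beta$. Outside $\mathcal K$, stop the algorithm after at most $s$ queries and let its output be arbitrary.

Each query can be answered from one product $Wy$, that is, from $d$ linear functionals of $W$. Conditioning a standard Gaussian vector on a linear functional leaves a standard Gaussian vector in its kernel, plus a fixed shift. By induction, given the random seed and all these products, the output is fixed and $W=W_0+Y$. Here $W_0$ is fixed, and $Y$ is standard Gaussian in a subspace of dimension $N\ge\binom d2-sd\ge d^2/4$. Condition also on the line through $Y$, and write $Y=tU$ with $\|U\|_F=1$. Then $t$ is symmetric and $|t|$ has the $\chi_N$ distribution. Its density is bounded by an absolute constant, and $\Pr(|t|<d/4)=o(1)$.

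Consider $\phi(t)=\operatorname{sgn}(\alpha-1)F(W_0+tU)$ on the compact interval where $W_0+tU\in\mathcal K$, if that interval is nonempty. The function $\operatorname{sgn}(\alpha-1)x^\alpha-cx^2$ is convex on $[\frac12,\frac32]$ for small $c$, so $\phi''\ge c/(8d)$. Replacing $U$ by $-U$ if necessary, assume that $\phi$ attains its minimum at some $t\le0$. Then $\phi'(t)\ge c/32$ for $t\ge d/4$. The values $t\ge d/4$ at which the output is correct therefore lie in an interval of length $C\beta$. It follows that
\[
\tfrac23-o(1)\le\Pr(W\in\mathcal K\text{ and the output is correct})\le\tfrac12+o(1)+C\beta ,
\]
which is false for small $\beta$ and large $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:degree}}
\begin{lemma}\label{le:degree}
Let $\alpha$ be non-integer, $u>0$, $\kappa\ge\kappa_0>1$ and $m\ge1$. If $\deg p\le m$ and $|p(x)-x^\alpha|\le\gamma x^\alpha$ on $[u,\kappa u]$, then $\gamma\ge c\,e^{-Cm/\sqrt\kappa}$, with constants depending only on $\alpha$ and $\kappa_0$.
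\end{lemma}

\begin{proof}
Rescale so that $u=1$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, which is a submultiplicative norm. Put $b=\kappa_0^{1/3}$ and $q(x)=p(x)-b^\alpha p(x/b)$, so that $|q(x)|\le2\gamma x^\alpha$ on $[b,\kappa]$. Passing from $p$ to $q$ multiplies the $j$th coefficient by $1-b^{\alpha-j}$. These factors are bounded away from zero because $\alpha$ is not an integer. Hence
\[
1-\gamma\le|p(1)|\le\|p\|_1\le C\|q\|_1 ,
\]
and it remains to show $\|q\|_1\le C\gamma e^{Cm/\sqrt\kappa}$.

Fix a monic polynomial $f$ of degree $\lceil\alpha\rceil$ with distinct zeros in $[b,b^2)$, and divide: $q=fg+\rho$. The remainder interpolates $q$ at these fixed zeros, so $\|\rho\|_1\le C\gamma$. On $[b^2,\kappa]$ we have $f(x)\ge cx^{\lceil\alpha\rceil}$, and so $|g|\le C\gamma$.

Let $\hat T_m$ now refer to $[b^2,\kappa]$, and let $\ell_0,\dots,\ell_m$ be the Lagrange basis at its extreme points. Each $\ell_i$ has only positive zeros, so $\|\ell_i\|_1=|\ell_i(-1)|$. The numbers $\ell_i(-1)$ alternate in sign, as do the values $\pm1$ of $\hat T_m$ at the nodes. Thus
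\[
\|g\|_1\le C\gamma\sum_i|\ell_i(-1)|=C\gamma\,|\hat T_m(-1)|=C\gamma\,T_m\Big(1+\frac{2(b^2+1)}{\kappa-b^2}\Big)\le C\gamma\,e^{Cm/\sqrt\kappa},
\]
using $\kappa-b^2\ge(1-1/b)\kappa$ and $T_m(1+y)\le e^{m\sqrt{2y}}$. Finally, $\|q\|_1\le\|f\|_1\|g\|_1+\|\rho\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:degree}]
Every admissible $A$ has $|\log\tr(A^\alpha)|\le\alpha\log2+|\alpha-1|\log n$. The hypothesis therefore gives $|\tr p(A)-\tr(A^\alpha)|\le\gamma\tr(A^\alpha)$ with $\gamma=C\epsilon\log n$.

(a) For $x\in[u,v]$, the matrix $xI_{\lceil1/x\rceil}$ is admissible. So $|p(x)-x^\alpha|\le\gamma x^\alpha$, and Lemma~\ref{le:degree} applies.

(b) Let $d=\lceil1/v\rceil$ and $w=1/d$. For $x\in[0,w]$, the matrix $\diag(xI_d,wI_d)$ is admissible. So the polynomial $p(x)+p(w)-w^\alpha$ is within $2\gamma w^\alpha$ of $x^\alpha$ on $[0,w]$. Its relative error on $[w/(2m^2),w]$ is at most $2\gamma(2m^2)^\alpha$. By Lemma~\ref{le:degree} with $\kappa=2m^2$ and $\kappa_0=2$, this quantity is at least $c$.
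\end{proof}

\end{document}
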